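\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online Subspace Clustering and Robust Recovery\\ without Storing the Subspaces}
\author{Claude}
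\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online methods for low-rank subspace clustering and robust PCA keep a basis of the data. This takes $pd$ numbers, where $p$ is the ambient dimension and $d$ is the total rank. We show that the basis is not needed, and we determine how much memory is. For clean data from independent subspaces, a one-pass algorithm with $O(p)$ memory and $O(p)$ time per sample labels all samples correctly after a burn-in nearly linear in $d$. Its classifier consists of two vectors, however many subspaces there are. Suppose next that each entry is independently corrupted with probability $\rho$, by an error of any magnitude. For incoherent and polynomially conditioned data, the optimal memory is $\widetilde\Theta(d+\rho d^2)$ bits for labeling the samples and, when $\rho\ge 1/p$, $\widetilde\Theta(\rho pd)$ bits for recovering them. The upper bounds are attained by polynomial-time algorithms that need no initial estimate. The lower bounds allow unlimited samples and computation. Their main ingredient is that an observer with $o(\rho d^2)$ bits about a random subspace cannot notice a small dense noise added on top of the sparse errors.
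\end{abstract}

\section{Introduction}

Subspace clustering groups points according to the low-dimensional subspaces that generate them. Low-rank representation (LRR) \citep{liu2013} does so by writing the data matrix as $Z\approx ZX+E$, where $X$ has small nuclear norm and $E$ is sparse. It delivers two things: a label for each sample, which is read from $X$, and a clean version of each sample, which is read from $Z-E$. On clean data, $X$ is block diagonal when the subspaces are \emph{independent}, that is, when their sum is direct.

For $n$ samples, $X$ has $n^2$ entries. \citet{shen2015} proposed online low-rank subspace clustering (OLRSC), which maintains a $p\times d$ basis instead and so needs only $O(pd)$ memory. Their analysis concerns stationary points of an expected loss, and they left the statistical performance for future work. Memory of order $pd$ is also the benchmark in online robust PCA, where it is regarded as optimal because it is the size of a basis \citep{nv2018,nv2019}. But neither output of LRR is a basis. This raises three questions.
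\begin{enumerate}[label=$(Q\arabic*)$]
\item Can a stream be clustered correctly with too little memory to write down the subspaces?
\item Can gross errors be removed without storing the subspace against which they are measured?
\item What is the least memory for each task, and how does it depend on the amount of corruption?
\end{enumerate}

\subsection{Contribution}

We answer the three questions for i.i.d.\ streams with independent entrywise errors, the type of corruption simulated by \citet{shen2015}. Table~\ref{tb:main} gives a summary.

\begin{table}[h]
\centering
\caption{{\bf Memory in bits.} The data are incoherent and polynomially conditioned, and $\rho\le1/4$ is the corruption rate. See Corollary~\ref{cor:main} for the precise regime.}\label{tb:main}
\vspace{0.05in}
\begin{tabular}{lccc}
\toprule
Task & Storing a basis & Upper bound & Lower bound\\
\midrule
Label clean samples & $\widetilde O(pd)$ & $\widetilde O(d)$ & $\Omega(d)$\\
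Label corrupted samples & $\widetilde O(pd)$ & $\widetilde O(d+\rho d^2)$ & $\Omega(d+\rho d^2)$\\
Recover corrupted samples, $\rho\ge1/p$ & $\widetilde O(pd)$ & $\widetilde O(\rho pd)$ & $\Omega(\rho pd)$\\
\bottomrule
\end{tabular}
\end{table}

First, on clean data we learn two vectors $a,b$ and label $x$ by rounding $\ip bx/\ip ax$. With high probability the algorithm makes no mistake after its burn-in, even on an infinite stream (Theorem~\ref{thm:clean}). It does not need incoherence, and it finds the number of subspaces by itself.

Second, on corrupted data we learn a few \emph{parity checks}, which are random vectors orthogonal to the data, directly from the corrupted stream. They suffice to remove the errors (Theorem~\ref{thm:robust}). Recovery costs about $d$ words per \emph{corrupted} entry of a sample, whereas a basis costs $d$ words per entry. The cost of labeling depends on $p$ only through logarithms.

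Third, both bounds are optimal up to logarithmic factors (Theorem~\ref{thm:lower}). So the quadratic memory of subspace clustering is entirely the price of robustness. The budget $pd$ of OLRSC is the right one for recovery when a constant fraction of the entries is corrupted.

\subsection{Related Work}

Streaming PCA \citep{mitliagkas2013}, online robust PCA \citep{feng2013} and OLRSC all store a basis. The closest recovery guarantee that we know is that of \citet{nv2018}, which uses $O(pd\log p\log(1/\eps))$ memory. Their method tracks a changing subspace, allows non-random supports and needs far fewer samples than ours. It assumes an $O(1/d)$ fraction of errors per sample, a lower bound on most error magnitudes, and an initial estimate. Random projections reduce the ambient dimension in subspace clustering \citep{heckel2017}, but storing projected points that span the subspaces still takes order $d^2$ numbers when there are few subspaces. We know of no earlier result that determines the memory of any task in Table~\ref{tb:main}.

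Most memory lower bounds for learning restrict the number of samples \citep{raz2016,dagan2019,brown2022,pensia2026}. Ours do not, since they bound the size of the learned rule. In this respect they resemble the bounds of \citet{li2019} for subspace sketches, where the task is to approximate norms.

Several of our tools are borrowed. Lemma~\ref{lem:dual} is the population form of the shape interaction property of \citet{costeira1998}. Directions orthogonal to all subspaces but one also underlie innovation pursuit \citep{rahmani2017,rahmani2022}. Reading an index from a ratio of two sums is the one-sparse recovery device of data streams \citep{ganguly2007}. Our analysis of the refinement phase follows the stopping argument of \citet{tan2019} for phase retrieval. Decoding by $\ell_1$ minimization after annihilating the signal is due to \citet{candes2005}, and \citet{qiu2010} used it online with a stored basis. We analyze it with the usual random-sign certificate \citep{candes2009} and the sign coupling of \citet{candes2011}. We also use instrumental variables and the median sketch of \citet{charikar2002} and \citet{cormode2005}. The telescoping of entropies in our lower bound is related to the pinning arguments of \citet{montanari2008} and \citet{raghavendra2012}.

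\subsection{Overview}

Section~\ref{sec:alg} defines the tasks and describes the algorithms. Section~\ref{sec:theory} states the guarantees and the lower bounds, and Section~\ref{sec:conclusion} concludes. Parameter choices and complete proofs are in the appendix.

\subsection{Notation}

We write $\nm\cdot$ for the Euclidean and spectral norms, and $\nm w_Q=(w^\top Qw)^{1/2}$ for $Q\succeq0$. The pseudoinverse of $Q$ is $Q^+$, and $P_S$ is the orthogonal projector onto $S$. For $A\subseteq[p]=\{1,\dots,p\}$, the restrictions of a vector and a subspace to the coordinates in $A$ are $x_A$ and $S_A$. The map $\clip$ truncates each entry to $[-1,1]$. Entropy $\Ent$, differential entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are in nats, and $\TV$ is the total variation distance between laws. The letters $C,c$ denote absolute positive constants, and $\poly$ denotes a fixed polynomial. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log p$.

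\section{Problem Formulation and Algorithm}\label{sec:alg}

We observe i.i.d.\ samples $z_t=x_t+e_t\in\R^p$. The clean sample $x$ lies in one of $k$ unknown subspaces, whose sum $S=S_1\oplus\dots\oplus S_k$ has dimension $d$. Its label $\ell(x)$ is the index of that subspace. Put
\[
\Sigma=\E[xx^\top],\qquad \pi_j=\PP(\ell(x)=j),\qquad \Sigma_j=\E[xx^\top\mid \ell(x)=j].
\]
After a burn-in, the algorithm must answer each sample before the next one arrives. In \emph{labeling} the answer is $\ell(x_t)$, up to one fixed renumbering of the subspaces. In \emph{recovery} it is an approximation of $x_t$.

The current sample is read-only and the output is write-only. Our upper bounds count all other storage, including workspace and stored random bits. Our lower bounds count only the state that is carried from one sample to the next.

\subsection{Labeling with Two Vectors}

\begin{lemma}\label{lem:dual}
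Suppose that $\Sigma$ has range $S$. If $y\in S_j$ and $w=\Sigma^+y$, then $\nm w_{\Sigma_i}=0$ for all $i\ne j$.
\end{lemma}
\begin{proof}
We have $y=\Sigma w=\sum_i\pi_i\Sigma_iw$ and $\Sigma_iw\in S_i$. Since the sum of the subspaces is direct, $\Sigma_iw=0$ for $i\ne j$.
\end{proof}

Take one such vector $w_j$ for each subspace, and let $a=\sum_jw_j$ and $b=\sum_jjw_j$. A sample from $S_j$ is orthogonal to every $w_i$ with $i\ne j$, so
\[
\ip bx=\ell(x)\ip ax .
\]
Moreover, a partial sum $a$ vanishes on the subspaces that it does not yet include, and so it detects them. Each $w_j$ minimizes a quadratic, and averaged stochastic gradient descent \citep{polyak1992} approximates it without forming $\Sigma$. This is Phase~1 of Algorithm~\ref{alg:label}. Phase~2 uses the algorithm's own labels to drive the remaining error to zero.

\begin{algorithm}[t]
\caption{Two-Vector Subspace Clustering}\label{alg:label}
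\begin{algorithmic}[1]
\STATE {\bf Phase 1.} Set $a=b=0$ and $\hat k=0$.
\FOR{$N_0$ rounds}
\STATE Read a sample $y$.
\IF{$|\ip ay|\le\tau$}
\STATE From $w=0$, run $w\leftarrow w-\eta(\ip wx x-y)$ on the next $T_0$ samples $x$. Let $\bar w$ be the average of the first $T_0$ iterates.
\STATE Set $\hat w=\bar w/\sqrt{\ip{\bar w}y}$, $\ \hat k\leftarrow\hat k+1$, $\ a\leftarrow a+\hat w$, $\ b\leftarrow b+\hat k\hat w$.
\ENDIF
\ENDFOR
\STATE {\bf Phase 2.}
\FOR{each further sample $x$}
\STATE Output $\hat\ell\in\argmin_{j\in[\hat k]}|\ip{b-ja}x|$, and set $b\leftarrow b-\ip{b-\hat\ell a}x\,x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Learning Parity Checks}

With corruptions, we first clean a random block $A$ of about $d$ coordinates, up to logarithmic factors. For incoherent $S$, the restriction $x_A$ determines $x$. The block contains about $\rho d$ errors, so about $\rho d$ random vectors of $S_A^\perp$ should suffice to find them. We have to learn these vectors without seeing clean data and without storing $S_A$.

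The errors need not have any moments. We therefore fix a small frequency $\omega$, estimate $\psi_i=\E e^{\ii\omega z_i}$ by a sample mean $\hat\psi_i$, and use the bounded features
\begin{equation}\label{eq:feature}
y_i=\omega^{-1}\operatorname{Im}\big(e^{\ii\omega z_i}/\hat\psi_i\big).
\end{equation}
The characteristic function of the error cancels in the ratio, and $\E[y_i\mid x]\approx x_i-\E x_i$. The errors still inflate the diagonal of the covariance of $y$. To avoid that diagonal, we use a second, disjoint block $B$ as an instrument. The matrix $\E[y_Ay_B^\top]$ is close to $\Cov(x_A,x_B)$, whose column space is $S_A$. Algorithm~\ref{alg:block} uses it to remove the $S_A$ component from each of $q$ random vectors.

\begin{algorithm}[t]
\caption{Cleaning One Block}\label{alg:block}
\begin{algorithmic}[1]
\STATE Independently put each coordinate in $A$, in $B$, or in neither, with probabilities $\vartheta,\vartheta,1-2\vartheta$.
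\STATE Estimate $\psi_i$ for $i\in A\cup B$.
\STATE Set $H=G$, a $q\times|A|$ matrix of independent uniform entries $\pm q^{-1/2}$.
\FOR{$T_1$ rounds}
\STATE Read two samples, with features $y,y'$. Set $H\leftarrow H-\eta_1\ip{y_B}{y'_B}(Hy'_A)y_A^\top$.
\ENDFOR
\FOR{each further sample $z$}
\STATE Let $u=\clip(z_A)$. Find an approximate minimizer $\hat g$ of $\Phi(g)=\nm g_1+\lambda\nm{H(g-u)}^2$ over $[-2,2]^A$.
\STATE Output $\hat x_A$, the projection of $u-\hat g$ onto the unit ball.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To label corrupted samples, we run Phase~1 of Algorithm~\ref{alg:label} on the stream $\hat x_A$. We then apply its labeling rule with $a$ and $b$ held fixed.

\subsection{Recovering All Coordinates}\label{sec:extend}

For each $i\in[p]$ there is a vector $\phi_i\in S_A$ with $x_i=\ip{\phi_i}{x_A}$ for all $x\in S$. Storing all of them would amount to storing a basis, so we store only sums. Draw independent universal hash functions $\chi_1,\dots,\chi_R$ from $[p]$ to $[J]$, where $J$ is a few times the number of errors in a sample. For one coordinate $i$ at a time, estimate $\phi_i$ by regressing $y_i$ on $\hat x_A$. Add the estimate $\hat\phi_i$ to the table
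\[
\Xi_{l,j}=\sum_{i:\,\chi_l(i)=j}\hat\phi_i\qquad(l\in[R],\ j\in[J]),
\]
and then discard it. The table predicts the clean sum over each bucket. We subtract the other observed entries of the bucket and output
\begin{equation}\label{eq:median}
\hat x_i=\med_{l\in[R]}\Big\{\ip{\Xi_{l,\chi_l(i)}}{\hat x_A}-\sum_{i'\ne i:\ \chi_l(i')=\chi_l(i)}\clip(z_{i'})\Big\}.
\end{equation}

\subsection{Memory Cost and Time Complexity}

Algorithm~\ref{alg:label} holds five vectors in Phase~1 and two in Phase~2. The label is found by rounding a ratio, so each sample takes $O(p)$ operations. The memory of Algorithm~\ref{alg:block} is dominated by $H$, since the projected subgradient method minimizes $\Phi$ with a constant number of additional vectors. The table $\Xi$ has $RJ|A|$ entries. All of these steps run in polynomial time.

\section{Theoretical Analysis}\label{sec:theory}

One parameter $\kappa\ge2$ measures how far the clean data are from being degenerate.
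\begin{enumerate}[label=$(A\arabic*)$]
\item\label{a1} Almost surely $x\in S$ and $1/\kappa\le\nm x\le1$. Moreover, $\frac1{\kappa d}P_S\preceq\Cov(x)$ and $\Sigma\preceq\frac\kappa dP_S$.
\item\label{a2} The subspaces are independent and $\pi_j\ge1/\kappa$ for all $j$. Whenever $\nm w_{\Sigma_j}=1$ and $t>0$,
\[
\PP\big(|\ip wx|\le t\mid\ell(x)=j\big)\le\kappa t,\qquad \E\big[\ip wx^4\mid\ell(x)=j\big]\le\kappa .
\]
\item\label{a3} The entries of $e$ are mutually independent, $e$ is independent of $x$, and $\PP(e_i\ne0)\le\rho\le1/4$. The subspace is incoherent: $(P_S)_{ii}\le\mu d/p$ for all $i$.
\end{enumerate}
For example, $\kappa=O(k)$ for points uniform on the unit spheres of $k$ orthogonal subspaces with equal dimensions and weights. Applying a linear map and rescaling multiplies $\kappa$ by a polynomial in the condition number of the map. In \ref{a3} the laws of the errors are otherwise arbitrary. They may be asymmetric, heavy-tailed and different across coordinates. The algorithms are given $d,\kappa,\mu,\rho$, but not $k$. We number the subspaces in the order in which Algorithm~\ref{alg:label} finds them.

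We begin with the accuracy of Phase~1.

\begin{proposition}\label{prop:phase1}
Assume \ref{a1} and \ref{a2}, and let $\gamma,\delta\in(0,1/2)$. On clean data, Phase~1 reads at most $d\poly(\kappa/(\gamma\delta))$ samples. With probability at least $1-\delta/2$, it ends with $\hat k=k$ and
\begin{equation}\label{eq:good}
\min_j\nm a_{\Sigma_j}\ge\tfrac12,\qquad \E\ip{b-\ell(x)a}x^2\le\gamma^2,
\end{equation}
and with $\nm a,\nm b\le\poly(d\kappa/(\gamma\delta))$. For some $\zeta=1/\poly(d\kappa/(\gamma\delta))$, this remains true if every vector operation has an error of norm at most $\zeta$, and every sample is replaced, without looking ahead, by a point of the unit ball within distance $\zeta$.
\end{proposition}

\begin{theorem}\label{thm:clean}
Assume \ref{a1}, \ref{a2} and $e=0$, and let $\delta\in(0,1/2)$. Algorithm~\ref{alg:label} stores $O(p)$ real numbers and performs $O(p)$ operations per sample. There is $T=d\log(2d)\poly(\kappa/\delta)$ such that
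\[
\PP\big(\hat\ell_t=\ell(x_t)\text{ for all }t>T\big)\ge1-\delta .
\]
\end{theorem}
\begin{proof}
(Sketch) For the vector $a$ from Phase~1, independence gives a vector $b^\circ$ for which the labeling rule is exact. A correct label makes the update a Kaczmarz step toward $b^\circ$. A wrong label causes a step that is no longer than the correct one, and wrong labels are rare near $b^\circ$. Hence $b$ converges geometrically, and the probabilities of mistakes are summable. See Appendix~\ref{app:clean}.
\end{proof}

We turn to corrupted data. For $\eps,\delta\in(0,1/2)$ put
\[
\Lambda=\log\frac{p\kappa}{\eps\delta}.
\]
From now on a \emph{word} has $O(\Lambda)$ bits. The algorithms access the input only by evaluating $\clip(z_i)$ and $e^{\ii\omega z_i}$ to word precision.

\begin{proposition}\label{prop:block}
Assume \ref{a1}, \ref{a3} and $p\ge C\mu d\Lambda$. Algorithm~\ref{alg:block} uses $O(\mu d(1+\rho\mu d)\Lambda^3)$ words. Its burn-in and its time per sample are $\poly(p\kappa/(\eps\delta))$. With probability at least $1-\delta$ over the burn-in and a fresh sample, $\nm{\hat x_A-x_A}\le\eps$ and
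\begin{equation}\label{eq:inj}
\nm{v_A}^2\ge\nm v^2/p\qquad\text{for all }v\in S.
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:robust}
Assume \ref{a1}, \ref{a3} and $p\ge C\mu d\Lambda$. There are one-pass algorithms, with burn-in and time per sample $\poly(p\kappa/(\eps\delta))$, that satisfy the following at each time $t$ after the burn-in.
\begin{enumerate}
\item With $O(\mu d(1+\rho\mu d)\Lambda^3)$ words, $\PP(\hat\ell_t=\ell(x_t))\ge1-\delta$, provided that \ref{a2} also holds.
\item With $O(\mu d(1+\rho p)\Lambda^3)$ words, $\PP(\nm{\hat x_t-x_t}\le\eps)\ge1-\delta$.
\end{enumerate}
\end{theorem}

The second part does not use the cluster structure, so it is a result on online robust PCA. In both parts the memory depends on $\kappa$ only through $\Lambda$.

The lower bound for labeling cannot rely on the size of the answer, which is a single bit. We show instead that a small memory cannot make use of the sparsity of the errors. Fix $c_0=10^{-6}$ and an integer $r$. A \emph{layer} is a vector in $\R^p$ with independent entries, each distributed as $N(0,c_0r/p)$ with probability $1/r$ and equal to zero otherwise.

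\begin{proposition}\label{prop:smooth}
Let $r\ge C$ and $p\ge32r$, and let $1\le s\le r/8$ be an integer. Let $L\in\R^{p\times r}$ be standard Gaussian, and let $M$ be a discrete random variable, depending arbitrarily on $L$, with $\Ent(M)\le c_0rs$. Let $v$ be uniform on the unit sphere of $\R^r$, let $e$ be a sum of $s$ independent layers, and let $\xi\sim N(0,I_p)$. Suppose that $v$, $e$, $\xi$ and $(L,M)$ are independent. Then, for $\tau_0=\sqrt{c_0}\,r^{3/2}/(40000\,p^2)$,
\[
\TV\big((M,\ Lv+e),\ (M,\ Lv+e+\tau_0\xi)\big)\le0.05 .
\]
\end{proposition}
\begin{proof}
(Sketch) The memory carries at most $\Ent(M)/r\ll s$ nats about $Lv$. Split the sample into a main term and $s$ increments, each made of one layer and a small step inside the subspace. Some increment is then almost invisible to the observer, so a suitable conditional density is almost invariant under the corresponding random shift. Every high Fourier frequency is randomized by this shift. If the frequency has many large entries, the layer does it. Otherwise it is nearly sparse, and the step inside the subspace does it. Thus the density has little energy at high frequencies, and a small dense shift hardly changes it. See Appendix~\ref{app:smooth}.
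\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge C$ be even, $p\ge16d$ and $0\le\rho\le1/4$. For each statement below there is a random instance with $k=2$ that satisfies \ref{a1}--\ref{a3} with probability at least $0.99$, with $\mu=O(1+\frac{\log p}d)$ and $\kappa=O(p^5/d^3)$. The statement holds at every time $t$, with probability taken also over the instance.
\begin{enumerate}
\item Every algorithm with at most $c\,d(1+\rho d)$ bits of state mislabels $z_t$ with probability at least $0.4$. This holds even if the numbering of the subspaces depends on the instance and on the earlier samples.
\item If $\rho p\ge1$, every algorithm with at most $c\rho pd$ bits of state has $\nm{\hat x_t-x_t}>c\sqrt\rho$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

The proof allows the state to be any function of the true subspaces. Hence neither labeled training data nor further passes over the training data would help. Theorems~\ref{thm:robust} and~\ref{thm:lower} together give the following.

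\begin{corollary}\label{cor:main}
Let $d$ be even, with $C\log p\le d\le p/(C\log p)$. Consider all instances that satisfy \ref{a1}--\ref{a3} with $\mu$ a sufficiently large absolute constant and $\kappa=p^6$. At failure probability $0.1$, the optimal memory for labeling is $\widetilde\Theta(d+\rho d^2)$ bits. For $\rho\ge1/p$, the optimal memory for recovery to accuracy $1/p$ is $\widetilde\Theta(\rho pd)$ bits.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Independent subspaces can be told apart with two vectors, and gross errors can be removed with about $d$ words per error. Both rules can be learned in one pass, and the resulting memory bounds are optimal up to logarithmic factors.

The results have three limitations. The burn-in of Theorem~\ref{thm:robust} is a large polynomial that we have not optimized. That theorem also relies on the independence of the errors. Finally, the hard instance for labeling has close subspaces, at angles of order $1/d$ when $p$ is proportional to $d$. We have not determined the optimal memory for labeling corrupted data when $\kappa$ is a constant.

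\appendix

\section{Algorithm Details}\label{app:details}

For target accuracy $\gamma$ and confidence $\delta$, Algorithm~\ref{alg:label} uses
\begin{gather*}
N_0=\Big\lceil\kappa\log\frac{8\kappa}\delta\Big\rceil,\qquad \tau=\frac{\delta}{16\kappa N_0},\qquad
\beta=\min\Big\{\frac\tau\kappa\sqrt{\frac\delta{32N_0}},\ \frac\gamma{2\kappa^2}\Big\},\\
\eta=\frac{\beta^2\delta}{400\kappa},\qquad T_0=\Big\lceil\frac{\kappa d}{\eta^2}\Big\rceil .
\end{gather*}
For sufficiently large absolute constants $C_1$ and then $C_2$, Algorithm~\ref{alg:block} uses
\[
\vartheta=\frac{C_1\mu d\Lambda}p,\quad m=2\vartheta p,\quad \nu=\frac2{C_1\Lambda},\quad q=\Big\lceil\frac{C_2(\rho m+\Lambda)}\nu\Big\rceil,\quad \lambda=\frac{200m}\eps .
\]
The assumption on $p$ ensures that $\vartheta\le1/2$. The function $\Phi$ is minimized to additive accuracy $\eps/50$. The values $1/\omega$, $1/\eta_1$ and $T_1$ are polynomially bounded and are chosen in Appendix~\ref{app:block}. An algorithm gives up if a block has more than $m$ coordinates, if an operation is undefined, or if a number overflows its word. So the memory bounds hold on every run.

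\section{Proofs}

\subsection{Technical Lemmas}

The first three lemmas are known.

\begin{lemma}[{\citealp[Theorem 1.1]{tropp2012}}]\label{lem:chernoff}
Let $X_i\succeq0$ be independent $d\times d$ matrices with $\nm{X_i}\le R$ and $\sum_i\E X_i\succeq tI$. Then $\sum_iX_i\succeq(t/2)I$, except with probability $de^{-t/(8R)}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 4.6.1]{vershynin2018}}]\label{lem:embed}
Let $G$ have $q$ rows and independent uniform entries $\pm q^{-1/2}$. Fix a subspace of dimension $n$, and let $0<\nu<1$ and $q\ge C(n+t)/\nu$. Except with probability $2e^{-t}$, all $u,v$ in the subspace satisfy $|\ip{Gu}{Gv}-\ip uv|\le\sqrt\nu\,\nm u\nm v$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem II.13]{davidson2001}; \citealp[Proposition 10.4]{halko2011}}]\label{lem:gauss}
Let $F$ be an $n\times j$ standard Gaussian matrix with $j\ge2$ and $n\ge j+4$. Its singular values lie within $\sqrt j+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. For $t\ge1$,
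\[
\PP\Big(\nm{F^+}\ge\frac{e\sqrt n}{n-j+1}\,t\Big)\le t^{-(n-j+1)}.
\]
\end{lemma}

\begin{lemma}\label{lem:margin}
Assume \ref{a2} and \eqref{eq:good}, and put $u=(\gamma^2/\kappa)^{1/3}$. Except with probability $9(\kappa\gamma)^{2/3}$, a fresh sample satisfies $|\ip{b-\ell(x)a}x|\le u$ and $|\ip{b-ja}x|>3u$ for all $j\ne\ell(x)$.
\end{lemma}
\begin{proof}
The first inequality fails with probability at most $\gamma^2/u^2=(\kappa\gamma)^{2/3}$. By \ref{a2}, the event $|\ip ax|\le4u$ has probability at most $8\kappa u=8(\kappa\gamma)^{2/3}$. Outside these two events, the second inequality follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:feature}
Assume \ref{a1} and \ref{a3}. Let $0<\omega\le1/10$, and fix numbers $\hat\psi_i$ with $|\hat\psi_i-\psi_i|\le\omega^2$. The features \eqref{eq:feature} are independent given $x$, and
\[
|y_i|\le3/\omega,\qquad \big|\E[y_i\mid x]-(x_i-\E x_i)\big|\le C\omega .
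\]
\end{lemma}
\begin{proof}
Independence is immediate. We have $\psi_i=\E e^{\ii\omega e_i}\cdot\E e^{\ii\omega x_i}$. The two factors have moduli at least $1-2\rho\ge1/2$ and $1-\omega$. Hence $|\hat\psi_i|\ge1/3$, and
\[
\E\big[e^{\ii\omega z_i}/\hat\psi_i\mid x\big]=\frac{e^{\ii\omega x_i}}{\E e^{\ii\omega x_i}}\cdot\frac{\psi_i}{\hat\psi_i}=1+\ii\omega(x_i-\E x_i)+O(\omega^2).\qedhere
\]
\end{proof}

Reducing the bias of the features increases their size. It is therefore important that the admissible bias in the next lemma does not depend on $D$.

\begin{lemma}\label{lem:sa}
Let $N\ge2$, $D\ge1$ and $\eps,\delta\in(0,1/2)$. There are $\beta_0=1/\poly(N/(\eps\delta))$ and $1/\eta,T\le\poly(ND/(\eps\delta))$ with the following property. Let $Q\succeq0$ have its nonzero eigenvalues in $[1/N,N]$. Let $u$ lie in the range of $Q$, and let $\nm u,\nm{w_0}\le N$. Let $(Q_t,u_t)$ be independent of the past, with norms at most $D$ and with means within $\beta_0$ of $Q$ and $u$. Suppose that
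\[
w_{t+1}=w_t-\eta(Q_tw_t-u_t)+o_t,\qquad \nm{o_t}\le\eta\beta_0(1+\nm{w_t}).
\]
Then, with probability at least $1-\delta$, all iterates have norm at most $\poly(ND/(\eps\delta))$ and
\[
\nm{w_T-P_{\ker Q}w_0-Q^+u}\le\eps .
\]
\end{lemma}
\begin{proof}
Let $w^*=P_{\ker Q}w_0+Q^+u$ and $t_*=N\log(4N^2/\eps)$. We take $\eta=t_*/T\le1/N$. Consider the exact iteration $\bar w_{t+1}=\bar w_t-\eta(Q\bar w_t-u)$ from $w_0$. Both $\nm{w^*}$ and $\nm{w_0-w^*}$ are at most $2N^2$. Therefore $\nm{\bar w_t}\le4N^2$ and $\nm{\bar w_T-w^*}\le2N^2e^{-t_*/N}=\eps/2$.

The difference $\Delta_t=w_t-\bar w_t$ satisfies $\Delta_{t+1}=(I-\eta Q)\Delta_t+\eta n_t+\eta n'_t$. Here $n_t$ has conditional mean zero, and
\[
\nm{n_t}\le2D(1+\nm{w_t}),\qquad \nm{n'_t}\le2\beta_0(1+\nm{w_t}).
\]
Separate the last term using $\nm{f+g}^2\le(1+1/T)\nm f^2+(1+T)\nm g^2$, and note that $(1+\nm{w_t})^2\le50N^4(1+\nm{\Delta_t}^2)$. This gives
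\[
\E\nm{\Delta_{t+1}}^2\le\Big(1+\frac1T\Big)\E\nm{\Delta_t}^2+\frac\varrho T\big(1+\E\nm{\Delta_t}^2\big),\qquad
\varrho=400N^4(\eta t_*D^2+t_*^2\beta_0^2).
\]
Choose $\beta_0$, and then $T$, so that each of the two terms of $\varrho$ is at most $\eps^2\delta/200$. Then $\E\nm{\Delta_t}^2\le e^2\varrho\le\eps^2\delta/8$ for all $t\le T$. By Markov's inequality, $\nm{\Delta_T}\le\eps/2$ except with probability $\delta/2$. By a union bound, $\max_t\nm{\Delta_t}\le\sqrt T$ except with probability $\delta/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase1}}

\paragraph{One inner loop.} Fix $y$, and put $w^*=\Sigma^+y$ and $n=\nm{w^*}_\Sigma$. By \ref{a1}, $\nm{w^*}^2\le\kappa dn^2$ and $n\ge\nm y\ge1/\kappa$. The error $\Delta=w-w^*$ is updated to
\[
\Delta'=\Delta-\eta\big(xx^\top\Delta+(xx^\top w^*-y)\big).
\]
The vector $xx^\top w^*-y$ has mean zero and second moment at most $n^2$. Since $\eta\le1/2$,
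\[
\E[\nm{\Delta'}^2\mid\Delta]\le\nm\Delta^2-2\eta\nm\Delta_\Sigma^2+2\eta^2\big(\nm\Delta_\Sigma^2+n^2\big)\le\nm\Delta^2-\eta\nm\Delta_\Sigma^2+2\eta^2n^2 .
\]
Summing over the loop and using convexity, we get
\[
\E\nm{\bar w-w^*}_\Sigma^2\le\Big(\frac{\kappa d}{\eta T_0}+2\eta\Big)n^2\le3\eta n^2.
\]
So $\nm{\bar w-w^*}_\Sigma\le\beta n/4$, except with probability $48\eta/\beta^2\le\delta/(8\kappa)$. In that case $\ip{\bar w}y=\bar w^\top\Sigma w^*$ lies in $(1\pm\beta/4)n^2$, and hence
\begin{equation}\label{eq:inner}
\nm{\hat w-w^*/n}_\Sigma\le\beta/2 .
\end{equation}

\paragraph{The rounds.} We maintain the following invariant. Exactly one inner loop has been run for each subspace from which some $y$ has been read. The output of the $j$th loop is within $\beta$, in $\nm\cdot_\Sigma$, of its target $w_j^*=w^*/n$.

Under the invariant put $a^*=\sum_jw_j^*$ and $b^*=\sum_jjw_j^*$. Since $k\le\kappa$, we have $\nm{a-a^*}_\Sigma\le\kappa\beta$ and $\nm{b-b^*}_\Sigma\le\kappa^2\beta$. By Lemma~\ref{lem:dual}, $w_j^*$ is almost surely orthogonal to the samples of the other subspaces, and $\nm{w_j^*}_{\Sigma_j}=\pi_j^{-1/2}\ge1$.

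Consider the next $y$. The event $|\ip{a-a^*}y|>\tau/2$ has probability at most $4\kappa^2\beta^2/\tau^2\le\delta/(8N_0)$. The event that $y$ comes from a known subspace and $|\ip{a^*}y|\le2\tau$ has probability at most $2\kappa\tau=\delta/(8N_0)$. Outside these events, $|\ip ay|\le\tau/2$ for a new subspace and $|\ip ay|\ge3\tau/2$ for a known one. At most $\kappa$ inner loops start while the invariant holds. So it survives all rounds except with probability $3\delta/8$. The probability that some subspace is never met is at most $\kappa e^{-N_0/\kappa}\le\delta/8$.

On the remaining event $\hat k=k$, and $\nm a_{\Sigma_j}\ge\pi_j^{-1/2}(1-\kappa\beta)\ge1/2$. Also $\ip{b^*-\ell(x)a^*}x=0$ almost surely, so
\[
\big(\E\ip{b-\ell(x)a}x^2\big)^{1/2}\le\nm{b-b^*}_\Sigma+\kappa\nm{a-a^*}_\Sigma\le2\kappa^2\beta\le\gamma .
\]

\paragraph{Perturbations.} The map $I-\eta xx^\top$ is nonexpansive whenever $\nm x\le1$. Hence the exact inner iterates have norm at most $T_0$, and the perturbed iterates differ from them by $O(T_0^2\zeta)$. On the event that gives \eqref{eq:inner}, we have $\ip{\bar w}y\ge1/(2\kappa^2)$. So $\hat w$, $a$ and $b$ have polynomially bounded norms, and $\hat w$ moves by at most $\zeta\poly(\kappa T_0)$. For a sufficiently small inverse polynomial $\zeta$, all perturbations fit within the slack $\beta/2$ left by \eqref{eq:inner} and the slack $\tau/2$ in the tests. \qed

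\subsection{Proof of Theorem~\ref{thm:clean}}\label{app:clean}

Let $r_0=\kappa^{-1}(24\kappa)^{-3}$. Apply Proposition~\ref{prop:phase1} with $\gamma=r_0\sqrt\delta/(2\kappa)$, and condition on its success. By independence of the subspaces, there is $b^\circ\in S$ with $\ip{b^\circ}x=j\ip ax$ for all $j$ and all $x\in S_j$. Let $\Delta=b-b^\circ\in S$ and $u=\ip\Delta x=\ip{b-\ell(x)a}x$.

The update is $\Delta'=\Delta-gx$ with $g=\ip{b-\hat\ell a}x$. We always have $|g|\le|u|$, and $g=u$ if the label is correct. Thus
\[
\nm{\Delta'}^2\le\nm\Delta^2-u^2+4u^2\,\mathbf 1\{\hat\ell\ne\ell(x)\}.
\]
By \ref{a2}, $\E u^4\le\kappa\sum_j\pi_j\nm\Delta_{\Sigma_j}^4\le\kappa^2\nm\Delta_\Sigma^4$. Put $R_0^2=r_0^2d/\kappa$. If $\nm\Delta\le R_0$, then $\nm\Delta_\Sigma\le r_0$, and Lemma~\ref{lem:margin} bounds the probability of a mistake by $1/(64\kappa^2)$. The Cauchy--Schwarz inequality then gives
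\[
\E[\nm{\Delta'}^2\mid\Delta]\le\nm\Delta^2-\tfrac12\nm\Delta_\Sigma^2\le\Big(1-\frac1{2\kappa d}\Big)\nm\Delta^2 .
\]

Count time from the start of Phase~2, and let $\mathcal E_t$ be the event that $\nm{\Delta_i}\le R_0$ for all $i\le t$. The process $\nm{\Delta_t}^2$, stopped when it first exceeds $R_0^2$, is a nonnegative supermartingale. Its initial value is at most $\kappa d\gamma^2=\delta R_0^2/4$. Hence all the events $\mathcal E_t$ hold except with probability $\delta/4$. Moreover, $\E[\nm{\Delta_t}^2\mathbf 1_{\mathcal E_t}]\le R_0^2e^{-t/(2\kappa d)}$. By Lemma~\ref{lem:margin} and Jensen's inequality,
\[
\PP(\mathcal E_t\text{ and a mistake at step }t)\le9\Big(\frac{\kappa^3}d\,\E[\nm{\Delta_t}^2\mathbf 1_{\mathcal E_t}]\Big)^{1/3}\le e^{-t/(6\kappa d)}.
\]
The sum of these bounds over $t\ge C\kappa d\log(\kappa d/\delta)$ is at most $\delta/4$. \qed

\subsection{Proof of Proposition~\ref{prop:block}}\label{app:block}

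Call an event \emph{likely} if it fails with probability at most $\delta/10$. We use fewer than ten such events.

\paragraph{The blocks.} Let $U$ be an orthonormal basis of $S$, and let $U_A,U_B$ be its row restrictions. By the Chernoff bound and Lemma~\ref{lem:chernoff}, it is likely that $|A|,|B|\le m$ and
\[
U_A^\top U_A\succeq(\vartheta/2)I,\qquad U_B^\top U_B\succeq(\vartheta/2)I .
\]
Condition on such blocks. Since $\vartheta/2\ge1/p$, we obtain \eqref{eq:inj}. The matrix $V=U_A(U_A^\top U_A)^{-1/2}$ is an orthonormal basis of $S_A$. Its rows have squared norms at most $2\mu d/(\vartheta p)=\nu$, and $\nu\le1/64$. Put $\Pi=I-VV^\top$ and $H_0=G\Pi$.

\paragraph{The checks.} Let $\Gamma_0=\Cov(x_A,x_B)=U_A(U^\top\Cov(x)U)U_B^\top$. Its column space is $S_A$, and its nonzero singular values lie in $[1/(\kappa dp),1]$. So $Q=\Gamma_0\Gamma_0^\top$ satisfies the hypothesis of Lemma~\ref{lem:sa} with $N=(\kappa dp)^2$, and $P_{\ker Q}=\Pi$.

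With $O(\omega^{-4}\Lambda)$ samples, it is likely that $|\hat\psi_i-\psi_i|\le\omega^2$ for all $i\in A\cup B$. Since the blocks are disjoint, Lemma~\ref{lem:feature} shows that $\Gamma=\E[y_Ay_B^\top]$ is within $O(\omega)$ of $\Gamma_0$ in each entry. Each row of $H$ follows the iteration of Lemma~\ref{lem:sa} with $u_t=0$ and
\[
Q_t=y_Ay_B^\top y_B'y_A'^\top,\qquad \nm{\E Q_t-Q}=\nm{\Gamma\Gamma^\top-Q}\le Cp^2\omega,\qquad \nm{Q_t}\le81p^2\omega^{-4}.
\]
Fix any inverse polynomial accuracy $\eps_1$. Choose $\omega$ so that the bias is admissible, then choose $\eta_1$ and $T_1$ as in the lemma, and finally choose the word length so that rounding is absorbed in $o_t$. By a union bound over the rows, it is likely that $\nm{H-H_0}\le\eps_1$.

\paragraph{The certificate.} For a fresh sample, write $u=\clip(z_A)=x_A+f$. Then $|f_i|\le2$, each $f_i$ is zero or has the sign of $e_i$, and $H_0u=H_0f$. Both $\PP(e_i>0)$ and $\PP(e_i<0)$ are at most $\rho$. We can therefore couple $e_A$ with a vector $\sigma\in\{0,\pm1\}^A$, independent of $G$, whose entries are independent, take each nonzero value with probability $\rho$, and satisfy $\sigma_i=\operatorname{sign}(e_i)$ whenever $e_i\ne0$. Let $\Omega$ be the support of $\sigma$. Then $f$ is supported on $\Omega$, and $\ip\sigma f=\nm f_1$.

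It is likely that $|\Omega|\le4\rho m+C\Lambda$. By Lemma~\ref{lem:chernoff}, it is likely that $V_{\Omega^c}^\top V_{\Omega^c}\succeq I/4$. This implies $\nm{V_\Omega}^2\le3/4$, that is, $\Pi_{\Omega\Omega}\succeq I/4$. Let $K=H_0^\top H_0$. For each $i\in A$, apply Lemma~\ref{lem:embed} to the span of the columns of $\Pi$ indexed by $\Omega\cup\{i\}$. It is likely that all the corresponding principal submatrices of $K-\Pi$ have norm at most $\sqrt\nu$. Since $\nm{\Pi_{i\Omega}}\le\sqrt\nu$ for $i\notin\Omega$, we get
\[
K_{\Omega\Omega}\succeq I/8,\qquad K_{ii}\le2,\qquad \nm{K_{i\Omega}}\le2\sqrt\nu\quad(i\notin\Omega).
\]
Define $w=K_{\cdot\,\Omega}K_{\Omega\Omega}^{-1}\sigma_\Omega$. Then $w_\Omega=\sigma_\Omega$, and $w=H_0^\top w'$ with $\nm{w'}^2=\sigma_\Omega^\top K_{\Omega\Omega}^{-1}\sigma_\Omega\le8m$. Given $\Omega$ and $G$, the signs $\sigma_\Omega$ are independent and uniform. By Hoeffding's inequality, $\PP(|w_i|>1/2)\le2e^{-1/(2048\nu)}$ for $i\notin\Omega$. So it is likely that $|w_i|\le1/2$ for all such $i$.

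\paragraph{Decoding.} For every $\Delta\in\R^A$,
\[
\nm{f+\Delta}_1-\nm f_1\ge\ip\sigma\Delta+\nm{\Delta_{\Omega^c}}_1\ge\ip w\Delta+\tfrac12\nm{\Delta_{\Omega^c}}_1\ge\tfrac12\nm{\Delta_{\Omega^c}}_1-3\sqrt m\,\nm{H_0\Delta}.
\]
We also have $\nm{\Delta_\Omega}\le3\nm{H_0\Delta_\Omega}\le3\nm{H_0\Delta}+6\nm{\Delta_{\Omega^c}}_1$. Let $\Phi_0$ be the objective with $H_0$ in place of $H$. Using $\lambda t^2\ge4\sqrt m\,t-4m/\lambda$, we obtain
\[
\Phi_0(f+\Delta)-\Phi_0(f)\ge\tfrac12\nm{\Delta_{\Omega^c}}_1+\nm{H_0\Delta}-\frac\eps{50}\ge\frac{\nm\Delta}{14}-\frac\eps{50}.
\]
Choose $\eps_1$ so that $|\Phi-\Phi_0|\le\eps/100$ on the box. Then $\Phi_0(\hat g)-\Phi_0(f)\le\eps/25$, so $\nm{\hat g-f}\le0.84\,\eps$. Projection onto the unit ball does not increase the distance to $x_A$. Hence $\nm{\hat x_A-x_A}\le\eps$, with room for rounding.

The box has polynomial diameter, and $\Phi$ has a polynomial Lipschitz constant on it. The averaged projected subgradient method thus needs polynomially many steps. Rounding each iterate by $\zeta$ adds $O(\zeta\cdot\text{diameter}/\text{step size})$ to its usual error bound, so words of $O(\Lambda)$ bits suffice. The memory is $O(qm)=O(\mu d(1+\rho\mu d)\Lambda^3)$ words. \qed

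\subsection{Proof of Theorem~\ref{thm:robust}}

In both parts we first run Algorithm~\ref{alg:block} with parameters $\eps',\delta'$. The second stage reads a polynomial number of samples and tolerates an inverse polynomial input error, and neither quantity depends on $\eps'$ or $\delta'$. We can therefore take $\eps',\delta'=1/\poly(p\kappa/(\eps\delta))$ such that the following holds except with probability $\delta/4$: the bound \eqref{eq:inj} is satisfied, and all second-stage samples, as well as the sample at time $t$, are cleaned to within $\eps'$. This choice changes $\Lambda$ by a constant factor.

We condition only on the state left by the burn-in of Algorithm~\ref{alg:block}, assuming \eqref{eq:inj}. We analyze a run in which any badly cleaned sample is replaced by its true value $x_A$. It agrees with the actual run on the event above.

\paragraph{Labeling.} By \eqref{eq:inj}, restriction to $A$ is injective on $S$. The vector $x_A$ thus satisfies \ref{a1} and \ref{a2} with the same labels and with parameter $\kappa p$. Apply Proposition~\ref{prop:phase1} with $\gamma$ chosen so that $9(\kappa p\gamma)^{2/3}=\delta/4$. By Lemma~\ref{lem:margin}, the correct label of $x_A$ wins by an inverse polynomial margin, except with probability $\delta/4$. Since $\nm a$ and $\nm b$ are polynomially bounded, it also wins for $\hat x_A$ when $\eps'$ and the rounding errors are small enough. The total failure probability is at most $\delta/4+\delta/2+\delta/4$. This stage adds $O(m)$ words.

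\paragraph{Recovery.} By \eqref{eq:inj}, the vectors $\phi_i$ of Section~\ref{sec:extend} exist and have norm at most $\sqrt p$. Let $Q=\Cov(x_A)$ and $u=\Cov(x_A,x_i)=Q\phi_i$, so that $\phi_i=Q^+u$. The nonzero eigenvalues of $Q$ lie in $[1/(\kappa dp),1]$.

For each $i$ in turn, estimate $\psi_i$ to within $\omega^2$. Then run the iteration of Lemma~\ref{lem:sa} from zero, with two fresh samples per step and
\[
Q_t=\tfrac12(x_A-x'_A)(x_A-x'_A)^\top,\qquad u_t=y_ix_A .
\]
We have $\E Q_t=Q$, and $\nm{\E u_t-u}\le C\omega$ by Lemma~\ref{lem:feature}. The algorithm uses $\hat x_A$ in place of $x_A$. This changes a step by $O(\eta\eps'/\omega)(1+\nm{w_t})$, which is absorbed in $o_t$. So with polynomially many samples we obtain $\nm{\hat\phi_i-\phi_i}\le\eps/(4p^2)$ for all $i$, except with probability $\delta/4$. We also take $\eps'\le\eps/(4p^2)$.

Except with probability $\delta/4$, the sample at time $t$ has at most $s=\lceil2\rho p+C\Lambda\rceil$ errors. Take $J=4s$, and take $R$ odd and of order $C\Lambda$. For fixed $i$ and $l$, the bucket of $i$ contains another corrupted coordinate with probability at most $1/4$. These events are independent over $l$. By Hoeffding's inequality and a union bound, except with probability $\delta/4$, every $i$ has a majority of buckets with no other corrupted coordinate. For such a bucket, the term in \eqref{eq:median} differs from $x_i$ by at most
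\[
\sum_{i'\in[p]}\big|\ip{\hat\phi_{i'}}{\hat x_A}-x_{i'}\big|\le p\Big(\frac\eps{4p^2}+\sqrt p\,\eps'\Big)\le\frac\eps{2\sqrt p}.
\]
The same bound holds for the median, so $\nm{\hat x-x}\le\eps$. Each hash function takes $O(1)$ words, and the table takes $RJm=O(\mu d(1+\rho p)\Lambda^3)$ words. This also covers Algorithm~\ref{alg:block}, because $\mu d\le p$. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

We first bound what the memory knows about a random direction.

\begin{lemma}\label{lem:sum}
Let $L\in\R^{p\times r}$ be standard Gaussian and let $M$ be discrete. Let $O=(v_0,\dots,v_{r-1})$ be a uniformly random orthonormal basis, independent of $(L,M)$. For $0\le n<r$,
\[
I(Lv_0;M\mid O,Lv_1,\dots,Lv_n)\le\frac{\Ent(M)}{r-n}.
\]
In particular, $I(Lv_0;M)\le\Ent(M)/r$.
\end{lemma}
\begin{proof}
The vectors $Lv_j$ are independent of each other and of $O$. So the sum of $I(Lv_j;M\mid O,Lv_1,\dots,Lv_n)$ over the $r-n$ indices $j\notin[n]$ is at most the conditional information that these vectors jointly have about $M$. The latter is at most $\Ent(M)$. The terms are equal, because permuting the columns of $O$ preserves its law. For the last claim, $I(Lv_0;M)\le I(Lv_0;M,O)=I(Lv_0;M\mid O)$.
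\end{proof}

Put $\sigma^2=c_0r/p$, $\alpha^2=c_0/p$ and $\alpha_0^2=1-s\alpha^2\ge1/2$. Take $O$ as in the lemma and independent layers $e^{(1)},\dots,e^{(3s)}$. Define
\[
X_0=\alpha_0Lv_0,\qquad Y_l=\alpha Lv_l+e^{(l)}\quad(1\le l\le3s).
\]
The law of $(M,X_0,Y_1,\dots,Y_{3s})$ is invariant under permutations of the $Y_l$. Since $\alpha_0^2+s\alpha^2=1$, the sum of $X_0$ and any $s$ distinct $Y_l$ has, jointly with $M$, the law of $Lv+e$.

\paragraph{Step 1: an almost invisible increment.} For $0\le n\le2s$ and $0\le j\le s$, let
\[
h(n,j)=h(X_0+Y_{n+1}+\dots+Y_{n+j}\mid M,Y_1,\dots,Y_n),\qquad h_0=h(X_0).
\]
Each coordinate of the sum has second moment at most $\alpha_0^2+2s\alpha^2$. Since the Gaussian maximizes entropy,
\[
h(n,j)\le h_0+\frac p2\log\Big(1+\frac{2s\alpha^2}{\alpha_0^2}\Big)\le h_0+2c_0s .
\]
For a lower bound, condition further on $O$, on $Lv_1,\dots,Lv_{3s}$ and on all the layers. Lemma~\ref{lem:sum} gives
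\[
h(n,j)\ge h_0-\frac{\Ent(M)}{r-3s}\ge h_0-2c_0s .
\]
In particular, all these entropies are finite and the conditional densities below exist.

For $s\le n<2s$ and $0\le j<s$, write
\[
W=(M,Y_1,\dots,Y_n),\qquad Y=Y_{n+1},\qquad X=X_0+Y_{n+2}+\dots+Y_{n+j+1}.
\]
By exchangeability,
\[
I(X;Y\mid W)+I(X+Y;Y\mid W)=2\big[h(n,j)-h(n+1,j)\big]+\big[h(n,j+1)-h(n,j)\big].
\]
Average over the $s^2$ pairs $(n,j)$. The first bracket telescopes in $n$ and the second in $j$. All values of $h$ lie in an interval of length $4c_0s$, so each bracket has average at most $4c_0$. We may thus fix a pair for which
\begin{equation}\label{eq:pin}
I(X;Y\mid W)+I(X+Y;Y\mid W)\le12c_0 .
\end{equation}

\paragraph{Step 2: passing to frequencies.} Let $f_W$ and $g_W$ be the densities of $X$ and $X+Y$ given $W$. Let $f_{W,Y}$ be the density of $X$ given $(W,Y)$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Hence
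\begin{align*}
\E\big\|\sqrt{f_{W,Y}}-\sqrt{f_W}\big\|_{L^2}^2&\le I(X;Y\mid W),\\
\E\big\|\sqrt{f_{W,Y}(\cdot-Y)}-\sqrt{g_W}\big\|_{L^2}^2&\le I(X+Y;Y\mid W).
\end{align*}
Together with \eqref{eq:pin}, these give $\E\|\sqrt{f_W(\cdot-Y)}-\sqrt{g_W}\|_{L^2}^2\le24c_0$.

Let $\mathsf F_W$ and $\mathsf G_W$ be the unitary Fourier transforms of $\sqrt{f_W}$ and $\sqrt{g_W}$. By Plancherel's theorem, $\E\int|\mathsf F_W(u)-\mathsf G_W(u)e^{\ii\ip uY}|^2\,du\le24c_0$. Given $W$, the value $\mathsf F_W(u)$ is a constant, and the mean squared distance to a constant is at least the variance. Therefore
\begin{equation}\label{eq:fourier}
\E\int_{\R^p}|\mathsf G_W(u)|^2\,\Var\big(e^{\ii\ip uY}\mid W\big)\,du\le24c_0 .
\end{equation}

\paragraph{Step 3: the increment randomizes every high frequency.} Let $\mathcal G$ be generated by $L$, $M$, $v_1,\dots,v_n$ and $e^{(1)},\dots,e^{(n)}$. It determines $W$. Let $L'$ be the product of $L$ with an orthonormal basis of $\{v_1,\dots,v_n\}^\perp$, chosen as a function of these vectors. Then $L'$ is a $p\times r'$ standard Gaussian matrix, where $r'=r-n\ge3r/4$. Given $\mathcal G$, the increment $Y$ has the law of $\alpha L'v'+e'$, where $v'$ is uniform on the unit sphere of $\R^{r'}$ and $e'$ is an independent layer.

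Let $\mathcal E\in\mathcal G$ be the event that $\nm{L'}\le2\sqrt p$ and
\[
\nm{L'^\top u}\ge\frac r{44\sqrt p}\nm u\quad\text{for all $u$ with at most $\lfloor r/4\rfloor$ nonzero entries}.
\]
There are at most $(4ep/r)^{r/4}$ sets of $\lfloor r/4\rfloor$ rows. Apply the second part of Lemma~\ref{lem:gauss} to each of them with $t=8\sqrt{p/r}$, and apply the first part to $L'$. We get
\[
\PP(\mathcal E^c)\le(e/16)^{r/4}+2e^{-p/8}\le c_0 .
\]
Put $R=400p^{3/2}/(r\sigma)$. We claim that, on $\mathcal E$,
\begin{equation}\label{eq:char}
\big|\E[e^{\ii\ip uY}\mid\mathcal G]\big|^2\le5/6\qquad\text{whenever }\nm u\ge R .
\end{equation}
The characteristic function is a product of two factors, and it suffices to bound one of them. Suppose first that at least $r/4$ entries of $u$ have magnitude at least $1/\sigma$. Then
\[
|\E e^{\ii\ip u{e'}}|^2=\prod_i\Big(1-\frac{1-e^{-\sigma^2u_i^2/2}}r\Big)^2\le\exp\Big(-\frac{1-e^{-1/2}}2\Big)\le\frac56 .
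\]
Otherwise, $u$ is within $\sqrt p/\sigma$ of a vector with at most $\lfloor r/4\rfloor$ nonzero entries. On $\mathcal E$, this gives
\[
\nm{L'^\top u}\ge\frac r{44\sqrt p}\Big(R-\frac{\sqrt p}\sigma\Big)-\frac{2p}\sigma\ge\frac{4r}\sigma=\frac{4\sqrt r}\alpha .
\]
A coordinate of $v'$ has a unimodal density bounded by $\sqrt r$. Integration by parts yields $|\E e^{\ii tv'_1}|\le2\sqrt r/|t|$. So the factor due to $\alpha L'v'$ has modulus at most $1/2$. This proves \eqref{eq:char}.

By the law of total variance, $\Var(e^{\ii\ip uY}\mid W)\ge\PP(\mathcal E\mid W)/6$ for $\nm u\ge R$. Since $\int|\mathsf G_W|^2=1$, the bound \eqref{eq:fourier} implies
\[
\E\int_{\nm u\ge R}|\mathsf G_W(u)|^2\,du\le144c_0+\PP(\mathcal E^c)\le145c_0 .
\]

\paragraph{Step 4: adding dense noise.} Note that $\tau_0=1/(100R)$. By Plancherel's theorem again,
\begin{align*}
\E\big\|\sqrt{g_W(\cdot-\tau_0\xi)}-\sqrt{g_W}\big\|_{L^2}^2
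&\le\E\int|\mathsf G_W(u)|^2\min\{4,\tau_0^2\nm u^2\}\,du\\
&\le10^{-4}+580c_0\le0.05^2 .
\end{align*}
Total variation is convex, and it is at most the $L^2$ distance between square roots of densities. Hence
\[
\TV\big((W,X+Y),\ (W,X+Y+\tau_0\xi)\big)\le0.05.
\]
Finally, add $Y_1+\dots+Y_{s-j-1}$ to the second component on both sides. This sum is a function of $W$, because $n\ge s$. Then discard all of $W$ except $M$. These operations do not increase total variation, and they produce the two laws in the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.} Let $r=d/2$ and $\theta=\tau_0/(10\sqrt p)$. Let $F=(F_1,F_2)$ consist of two independent $p\times r$ standard Gaussian matrices, and put
\[
L_\pm=F_1\cos\theta\pm F_2\sin\theta .
\]
Each of $L_+$ and $L_-$ is standard Gaussian. A clean sample is $x=L_\pm v/(2\sqrt p)$, where the sign is uniform and is the label, and $v$ is uniform on the unit sphere.

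With probability at least $0.99$, the singular values of $F$ lie in $[\sqrt p/2,2\sqrt p]$ and its rows have squared norms $O(d+\log p)$. On this event the two subspaces are independent, $1/4\le\nm x\le1$, and $\mu=O(1+\frac{\log p}d)$. The mean of $x$ is zero, and
\[
\Sigma=\frac{\cos^2\theta\,F_1F_1^\top+\sin^2\theta\,F_2F_2^\top}{4pr}
\]
has its nonzero eigenvalues in $[\sin^2\theta/(16r),1/r]$. Within a subspace, every normalized linear form has the law of $\sqrt r\,v_1$. It satisfies $\PP(|\sqrt r\,v_1|\le t)\le t$ and has fourth moment at most $3$. So \ref{a1} and \ref{a2} hold with $\kappa=O(\theta^{-2})=O(p^5/d^3)$.

Below we do not condition on this event, and we multiply all samples by $2\sqrt p$. Let $M$ be the state before time $t$, together with one bit that gives the numbering of the subspaces. The label, $v$ and $e$ at time $t$ are independent of $(F,M)$. The answer is a possibly randomized function of $(M,z_t)$.

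\paragraph{Labeling.} It suffices to show that
\begin{equation}\label{eq:goal}
\TV\big((M,L_+v+e),\ (M,L_-v+e)\big)\le0.2,
\end{equation}
since every test then errs with probability at least $0.4$.

If $\rho r<4$, take $e=0$. For small $c$ and large $d$, the memory bound gives $\Ent(M)\le r/50$. By Lemma~\ref{lem:sum} and Pinsker's inequality, each pair $(M,L_\pm v)$ is within $0.1$ in total variation of $(M,\xi)$, where $\xi\sim N(0,I_p)$ is independent of $M$. This proves \eqref{eq:goal}.

If $\rho r\ge4$, let $e$ be a sum of $s=\lfloor\rho r/2\rfloor$ layers. Its entries are independent, and each is nonzero with probability at most $s/r\le\rho$. We have $\rho r/4\le s\le r/8$. For small $c$ and large $d$, the memory bound gives $\Ent(M)\le c_0rs$. By Proposition~\ref{prop:smooth}, adding $\tau_0\xi$ changes each law in \eqref{eq:goal} by at most $0.05$. Given $(F,M,v,e)$, the two resulting vectors are Gaussian with covariance $\tau_0^2I$, and their means differ by $2\sin\theta\,F_2v$. Their expected total variation distance is at most $\theta\,\E\nm{F_2v}/\tau_0\le0.1$. The triangle inequality proves \eqref{eq:goal}.

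\paragraph{Recovery.} Let $\Omega$ contain each coordinate independently with probability $\rho$. Let $e$ be standard Gaussian on $\Omega$ and zero elsewhere. Condition on the label, and write $X=L_\pm v\sim N(0,I_p)$. The memory bound gives $\Ent(M)\le\rho pr$, so $I(X;M)\le\rho p$ by Lemma~\ref{lem:sum}.

Let $\mathbb Q$ be the law of the experiment in which $M$ is instead drawn independently of $X$. The relative entropy of the true law $\PP$ of $(M,X,\Omega,e,\hat X)$ with respect to $\mathbb Q$ is $I(X;M)$. Consider the event
\[
\mathcal A=\big\{|\Omega|\ge\rho p/2\ \text{ and }\ \nm{\hat X-X}^2\le c'\rho p\big\}.
\]
Under $\mathbb Q$, given $(M,\Omega,X+e,\hat X)$, the vector $X_\Omega$ is Gaussian with covariance $I/2$. Its density is at most $1$. A ball of squared radius $2c'|\Omega|$ in $\R^\Omega$ has volume at most $(C\sqrt{c'})^{|\Omega|}$. Hence $\mathbb Q(\mathcal A)\le e^{-10\rho p}$ for a small absolute constant $c'$. By data processing,
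\[
\PP(\mathcal A)\le\frac{I(X;M)+\log2}{\log(1/\mathbb Q(\mathcal A))}\le\frac{\rho p+\log2}{10\rho p}\le\frac14 .
\]
A median of $|\Omega|$ is at least $\lfloor\rho p\rfloor\ge\rho p/2$, so $\PP(|\Omega|\ge\rho p/2)\ge1/2$. Therefore $\nm{\hat X-X}^2>c'\rho p$ with probability at least $1/4$. Undoing the scaling by $2\sqrt p$ completes the proof. \qed

\end{document}
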